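\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\newcommand{\E}{\mathrm E}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{Which Cone Widths Can Be Minimized? Exact Approximation Thresholds for Inclusion Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Quadric Inclusion Program (QIP) of Thomas and Sentis fits a norm-bounded inclusion around input--output data by minimizing the root-mean-square radius of its output set under a Gaussian test input. This note asks what can be computed for another statistic of that radius, such as its mean or a quantile. We consider data with no exact linear relation and let the input dimension grow. For every monotone, homogeneous, positive and continuous statistic we give a formula for a threshold $\alpha$. Every approximation factor above $\alpha$ is achievable in polynomial time, and every factor below it is NP-hard. The QIP itself attains the threshold for the mean and the geometric mean. With complex test inputs it also attains the threshold for the median, while quantiles of level at least $0.82$ have threshold one and the QIP misses it. For real signals, the minimum-volume inclusion is a convex problem when there are two or more outputs. With one output it is NP-hard to improve on the QIP's factor $\sqrt{\pi/2}$.
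\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{obust} controllers pay for every behavior their model-set allows, so identification should return the smallest model-set that explains the measurements. This requires a notion of size. Thomas and Sentis \cite{TS} view the inclusion $y\in\{(A+B\Delta C)x:\|\Delta\|\le1\}$ as a cone whose cross section at input $x$ has a characteristic radius $R(x)$. They define its width as $\sqrt{\E R(x)^2}$ for Gaussian $x$, and their QIP minimizes this width by convex optimization. But the second moment is only one summary of $R(x)$. A designer may care more about the typical radius, or about the radius exceeded on one input in twenty. Even the volume of the cone is usually a different moment. We ask which of these widths can be minimized efficiently, and how closely.

The established approach to covering frequency domain data uses linear matrix inequalities \cite{HSB,BPS}, with a measure of size chosen to keep the problem tractable. Recent work treats the non-convex volume objective for outer approximations of sums of matrix ellipsoids \cite{KS}. That volume lives in parameter space, and the sets being covered are sets of matrices. Neither line of work determines the best possible guarantee for other sizes of a cone fitted to input--output pairs.

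Covering problems are known to become hard when a discrete choice is added. One example is deciding which points an ellipsoid may leave out \cite{GSSV}. Another is restricting $C$ to a single row, which leads to minimizing $\|c\|$ subject to $|a_i^Tc|\ge1$. That problem is NP-hard \cite{LSTZ} and has no approximation scheme unless P${}={}$NP \cite{KLLSW}. Our problem has no such choice: all data must be included, and the feasible set is exactly that of the QIP.

The closest results in technique identify Gaussian moments as sharp thresholds for subspace approximation and Grothendieck-type problems \cite{GRSW,BRS}. We take their Label Cover subspace and decoding argument. Their objectives average over many tests, whereas an inclusion must pass every test, so we need a different soundness argument. General statistics also call for an algorithm that goes beyond a single convex relaxation. Ours adapts the potential argument of weak regularity \cite{FK} and the enumeration of a leading eigenspace used in \cite{ABS}.

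In this note we find the threshold for every monotone, homogeneous statistic $\rho$ that is positive and continuous in the sense of Definition~\ref{def:adm}. It is
\begin{equation}\label{eq:intro}
\alpha=\max_{\substack{0\le\mu_j\le\lambda_j\\ \sum_j\lambda_j\le1}}
\frac{\rho\Big(\sqrt{1+\sum_j\mu_j(|g_j|^2-1)}\Big)}
{\rho\Big(\sqrt{1+\sum_j\lambda_j(|g_j|^2-1)}\Big)},
\end{equation}
where the $g_j$ are independent standard Gaussians. To our knowledge the question has not been posed before. Sections~\ref{sec:problem} and~\ref{sec:profile} set up the problem and compute the exact worst-case factor of the QIP. Section~\ref{sec:search} achieves every factor above $\alpha$, and Section~\ref{sec:hard} proves that every smaller factor is NP-hard. Section~\ref{sec:examples} evaluates \eqref{eq:intro} for moments, volume and quantiles.

\section{The Minimum-Width Inclusion Problem}\label{sec:problem}

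The data are vectors $\xi_i=(y_i^*,x_i^*)^*\in\mathbb C^{n_y+n_x}$, $i=1,\dots,N$, with rational real and imaginary parts and with $x_i\ne0$. We assume throughout that these real and imaginary parts span $\R^{n_y+n_x}$, so the data obey no exact real linear relation. As in \cite{TS}, the matrices $A,B,C$ are real and $B$ is invertible. We allow $C$ to be singular. The inclusion contains $\xi_i$ exactly when
\begin{equation}\label{eq:member}
\|B^{-1}(y_i-Ax_i)\|\le\|Cx_i\|,
\end{equation}
and its characteristic radius is
\[
R(x)=\sqrt{x^*Xx},\qquad X\triangleq|\det B|^{2/n_y}C^TC.
\]
We call $X$ the \emph{radius matrix}. Let $\F$ be the set of radius matrices of inclusions that contain all the data, and let $\F_T=\{X\in\F:\tr X\le T\}$. The next proposition is the convexification of \cite{TS}, with the free scale fixed on $B$.

\begin{proposition}[Radius Matrices]\label{prop:F}
A real matrix $X\succeq0$ lies in $\F$ if and only if there is a real $Q'$ with
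\begin{equation}\label{eq:lift}
\begin{gathered}
Q'=\begin{pmatrix}X_B&-X_A\\-X_A^T&X_{AA}\end{pmatrix}\succeq0,\qquad \det X_B\ge1,\\
\xi_i^*Q'\xi_i\le x_i^*Xx_i\quad\forall\ i.
\end{gathered}
\end{equation}
Each $\F_T$ is convex and compact, and $T_0\triangleq\min_{X\in\F}\tr X>0$.
\end{proposition}
\begin{proof}
Given an inclusion, scale $B$ and $C$ reciprocally so that $|\det B|=1$, and take $Q'=(I,\,-A)^TB^{-T}B^{-1}(I,\,-A)$. Conversely, given \eqref{eq:lift}, shrink $Q'$ until $\det X_B=1$. Put $A=X_B^{-1}X_A$, $B=X_B^{-1/2}$ and $C=X^{1/2}$. The Schur complement of $X_B$ is positive semi-definite, so $\|B^{-1}(y_i-Ax_i)\|^2\le\xi_i^*Q'\xi_i$, which gives \eqref{eq:member}.

The constraints \eqref{eq:lift} are closed and convex, and they are feasible because $x_i\ne0$. Summing over $i$ and using the spanning assumption bounds $\tr Q'$ by a constant times $\tr X$. This gives compactness. Since $\tr Q'\ge n_y$, it also gives $T_0>0$.
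\end{proof}

The QIP returns a radius matrix of trace $T_0$. To vary its objective, let the test input $x$ be a standard Gaussian vector with $\E xx^*=I$. It may be circular complex, as in \cite{TS}, or real. A \emph{statistic} $\rho$ assigns a number to the distribution of a non-negative random variable.

\begin{problem}[Minimum $\rho$-Width]\label{prob:main}
Given the data, minimize $W_\rho(X)\triangleq\rho(\sqrt{x^*Xx})$ over $X\in\F$.
\end{problem}

The statistic is fixed, and the dimensions are part of the instance. An algorithm achieves factor $a$ if it always returns a solution of \eqref{eq:lift} whose width is at most $a$ times the minimum. All our lower bounds use data of the following form.

\begin{lemma}[Covering Data]\label{lem:cover}
Fix $n_y$, a non-empty finite list of non-zero vectors $a_i\in\R^{n_x}$, and numbers $b_i>0$. Take as data the pairs $(x,y)=(a_i,\pm\sqrt{b_i}\,e_r)$ and $(e_l,0)$, for all $i$ and all coordinate vectors $e_r\in\R^{n_y}$, $e_l\in\R^{n_x}$. These data span, and
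\[
\F=\{X\succeq0:\ a_i^TXa_i\ge b_i\ \ \forall\ i\}.
\]
\end{lemma}
\begin{proof}
Spanning is clear, and each such $X$ is realized with $A=0$, $B=I$. Conversely, take an inclusion with $|\det B|=1$ that contains the data. Applying \eqref{eq:member} with both signs gives $\sqrt{b_i}\|B^{-1}e_r\|\le\|Ca_i\|$. By Hadamard's inequality, some column of $B^{-1}$ has norm at least one.
\end{proof}

\section{A Dimension-Free Profile for Quadric Cones}\label{sec:profile}

Write $\sigma(X)$ for the eigenvalues of $X$ in decreasing order, padded with zeros. Then $x^*Xx$ is distributed as $\sum_j\sigma_j(X)\chi_j$, where the $\chi_j=|g_j|^2$ are independent and have mean one. Many small eigenvalues together contribute almost a constant. We include this limit in the parameter space.

\begin{definition}[Profile]
A \emph{profile} is an element of Kingman's simplex \cite{King},
\[
\K=\Big\{\lambda:\ \lambda_1\ge\lambda_2\ge\dots\ge0,\ \textstyle\sum_j\lambda_j\le1\Big\}.
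\]
For $\lambda\in\K$ we put
\[
Z_\lambda=1+\textstyle\sum_j\lambda_j(\chi_j-1),\qquad w(\lambda)=\rho(\sqrt{Z_\lambda}).
\]
A profile is \emph{proper} if it has finitely many non-zero entries and they sum to one.
\end{definition}

We give $\K$ the norm $\|\cdot\|_\infty$. It is compact because $\lambda_j\le1/j$. Proper profiles are dense: truncate, then replace the missing mass by many tiny entries. Also $\E(Z_\lambda-Z_\mu)^2\le4\|\lambda-\mu\|_\infty$, so the distribution of $Z_\lambda$ varies continuously with $\lambda$.

\begin{definition}[Admissible Statistic]\label{def:adm}
A statistic defined on the distributions of $c\sqrt{Z_\lambda}$, for $c>0$ and $\lambda\in\K$, is \emph{admissible} if
\begin{enumerate}
\item $\rho(R)\le\rho(R')$ whenever $R\le R'$ almost surely;
\item $\rho(cR)=c\rho(R)$ for $c>0$;
\item $w$ is finite, positive and continuous on $\K$.
\end{enumerate}
\end{definition}

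From now on $\rho$ is admissible. By homogeneity,
\begin{equation}\label{eq:factor}
W_\rho(X)=\sqrt{\tr X}\;w\big(\sigma(X)/\tr X\big).
\end{equation}
With $\mu\le\lambda$ understood entrywise, define
\[
\kappa=\max_{\mu,\lambda\in\K}\frac{w(\mu)}{w(\lambda)},\qquad
\alpha=\max_{\mu,\lambda\in\K,\ \mu\le\lambda}\frac{w(\mu)}{w(\lambda)}.
\]
Thus $1\le\alpha\le\kappa$. Sorting preserves entrywise order, so this $\alpha$ agrees with \eqref{eq:intro}.

\begin{theorem}[Factor of the QIP]\label{thm:qip}
For every $n_y$, the supremum over data of the ratio between the $\rho$-width of the QIP solution and the minimum $\rho$-width is $\kappa$.
\end{theorem}
\begin{proof}
The QIP minimizes the trace, so \eqref{eq:factor} bounds the ratio by $\kappa$.

For the converse, take proper profiles $\mu,\lambda$ with $d,d'$ non-zero entries and with each $\sqrt{\mu_j}$ rational. Such pairs are dense in $\K^2$. For a rational $c>1$, use Lemma~\ref{lem:cover} to impose $a^TXa\ge1$ for every $a=(cu,v)$ with
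\[
u\in\{\pm1\}^d\cup\{\mu_j^{-1/2}e_j:j\le d\},\qquad v\in\{\pm1\}^{d'}.
\]
Both $c^{-2}\diag(\mu)\oplus0$ and $0\oplus\diag(\lambda)$ are feasible.

Averaging over the sign vectors gives $c^2\tr X_{11}+\tr X_{22}\ge1$ for the diagonal blocks of any feasible $X$. A trace minimizer therefore vanishes outside its first block, and $Y=c^2X_{11}$ has trace one. The constraints $Y_{jj}\ge\mu_j$ must then be equalities. On sign vectors, $u^TYu$ is at least one and has mean one, so it is constant and $Y$ is diagonal. Hence the QIP returns $c^{-2}\diag(\mu)\oplus0$, and the ratio is at least $w(\mu)/(c\,w(\lambda))$. Let $c\to1$.
\end{proof}

\section{A Search That Reaches the Threshold}\label{sec:search}

The loss in Theorem~\ref{thm:qip} can come from large eigenvalues that the best inclusion does not have. Such eigenvalues are removable. Their eigenvectors span a space of bounded dimension, so we can try every direction in it.

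\begin{definition}[Search Tree]
Fix $T\ge T_0$ and $\tau\in(0,1)$. The root is any point of $\F_T$. At a node $X$, take a $\tau/4$-net of the unit sphere in the span of its leading $\min(n_x,\lfloor1/\tau\rfloor)$ eigenvectors. For each $u$ in the net, the Frobenius projection of
\[
X-\tfrac12\tau T\,uu^T
\]
onto $\F_T$ is a child of $X$. The tree has depth $\lceil16/\tau^2\rceil+1$.
\end{definition}

The nets can be chosen with at most $(1+8/\tau)^{1/\tau}$ points, so the number of nodes is bounded in terms of $\tau$ alone. Each child is the solution of a least squares problem under the constraints \eqref{eq:lift} and $\tr X\le T$.

\begin{lemma}[Eigenvalue Domination]\label{lem:search}
For every $X^\circ\in\F_T$, some node $X$ satisfies $\sigma_j(X)\le\sigma_j(X^\circ)+\tau T$ for all $j$.
\end{lemma}
\begin{proof}
Scale so that $T=1$, and suppose that a node $X$ violates the claim at index $j$. Then $\sigma_j(X)>\tau$, so $j<1/\tau$. By the Courant--Fischer theorem, the span of the leading $j$ eigenvectors of $X$ contains a unit vector $v$ with $v^TX^\circ v\le\sigma_j(X^\circ)$. Thus $v^T(X-X^\circ)v>\tau$. Since $\|X-X^\circ\|\le1$, a net point $u$ within $\tau/4$ of $v$ has $u^T(X-X^\circ)u>\tau/2$. Expanding the square,
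\begin{equation}\label{eq:drop}
\|X-\tfrac\tau2uu^T-X^\circ\|_{\mathrm F}^2<\|X-X^\circ\|_{\mathrm F}^2-\tau^2/4.
\end{equation}
Projection onto $\F_T$ does not increase the distance to $X^\circ$. So every violating node above the last level has a child whose squared distance to $X^\circ$ is smaller by $\tau^2/4$. The squared distance at the root is at most $2$, and this can happen at most $8/\tau^2$ times in succession.
\end{proof}

\begin{theorem}[Achievability]\label{thm:alg}
For every admissible $\rho$ and every $a>\alpha$, a deterministic polynomial-time algorithm achieves factor $a$ in Prob.~\ref{prob:main}. The number of convex programs it solves is bounded in terms of $\rho$ and $a$.
\end{theorem}
\begin{proof}
Choose a rational $\epsilon\in(0,1)$ with $(1+\epsilon)^4\alpha\le a$. By uniform continuity there is a $\tau$ such that $w(\nu)\le(1+\epsilon)w(\mu)$ whenever $\|\nu-\mu\|_\infty\le\tau$. Use the QIP to compute $\hat T\in[T_0/(1+\epsilon/2),T_0]$. Build the search tree for every $T=(1+\epsilon)^l\hat T$ with $l\ge1$ and $T\le3\kappa^2\hat T$.

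By \eqref{eq:factor} and compactness, Prob.~\ref{prob:main} has a minimizer $X^\circ$ with $T_0\le\tr X^\circ\le\kappa^2T_0$. One of our values of $T$ therefore satisfies $\tr X^\circ\le T\le(1+\epsilon)\tr X^\circ$. Let $X$ be the node that Lemma~\ref{lem:search} supplies for this $T$, and put
\[
\lambda=\frac{\sigma(X^\circ)}{\tr X^\circ},\qquad \nu=\frac{\sigma(X)}{T},\qquad \mu_j=\min(\nu_j,\lambda_j).
\]
These are profiles, with $\mu\le\lambda$ and $\|\nu-\mu\|_\infty\le\tau$. Adding $T-\tr X\ge0$ to $x^*Xx$ gives a variable distributed as $TZ_\nu$. By monotonicity,
\begin{align*}
W_\rho(X)&\le\sqrt T\,w(\nu)\le(1+\epsilon)\sqrt T\,w(\mu)\\
&\le(1+\epsilon)\alpha\sqrt T\,w(\lambda)\le(1+\epsilon)^2\alpha\,W_\rho(X^\circ).
\end{align*}
As $\K$ is compact, a finite table depending only on $\rho$ and $\epsilon$ lets us evaluate \eqref{eq:factor} within a factor $1+\epsilon$. Returning the node with the smallest estimate loses at most another factor $(1+\epsilon)^2$.

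Finite precision suffices. Each $T$ is at least $(1+\epsilon/3)T_0$. Slightly enlarging a QIP solution $(Q',X)$ and adding small multiples of $I$ therefore gives a strictly feasible point of \eqref{eq:lift} with $\tr X<T$. With the bound on $Q'$ in Prop.~\ref{prop:F}, this places the feasible set between balls whose radii have polynomial bit length. The ellipsoid method \cite{GLS} then finds a feasible point within any prescribed distance of each projection in polynomial time. If eigenvectors and projections have relative errors below a small multiple of $\tau^2$, the decrease from \eqref{eq:drop} is still $\tau^2/8$. The depth of the tree allows for this.
\end{proof}

\section{Proof of Hardness}\label{sec:hard}

The search can remove large eigenvalues. We now show that finding them is hard: data may admit a rank-one radius matrix, yet be indistinguishable from data that force the same trace to be spread over small eigenvalues.

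We start from Smooth Label Cover. An instance consists of a regular graph on a vertex set $V$, together with a map $\pi_{ev}:[m]\to[m']$ for each edge $e$ and each endpoint $v$ of $e$. A labeling $\ell:V\to[m]$ satisfies $e=vv'$ if $\pi_{ev}(\ell(v))=\pi_{ev'}(\ell(v'))$. The following result is from \cite{GRSW}, in the form used in \cite{BRS}.

\begin{fact}\label{fact:lc}
For all $\zeta,\gamma>0$ there are integers $m,m'$, and an integer $t$ depending only on $\zeta$, for which it is NP-hard to distinguish
\begin{itemize}
\item YES: some labeling satisfies every edge;
\item NO: every labeling satisfies less than a fraction $\zeta$ of the edges.
\end{itemize}
This holds for instances with three further properties.
\begin{enumerate}
\item Every fiber of every $\pi_{ev}$ has at most $t$ labels.
\item For each $v$ and labels $i\ne j$, at most a fraction $\gamma$ of the edges at $v$ have $\pi_{ev}(i)=\pi_{ev}(j)$.
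\item A set containing a fraction $\delta$ of the vertices spans at least a fraction $\delta^2/2$ of the edges.
\end{enumerate}
\end{fact}

Let $H\subseteq\R^V\otimes\R^m$ be the subspace of vectors $c=(c_v)_{v\in V}$ such that, for every edge $e=vv'$ and every $h\in[m']$,
\begin{equation}\label{eq:H}
\sum_{i\in\pi_{ev}^{-1}(h)}c_v(i)=\sum_{i\in\pi_{ev'}^{-1}(h)}c_{v'}(i).
\end{equation}
The first lemma is the decoding argument of \cite{GRSW,BRS}, which we include to fix the order of the parameters.

\begin{lemma}[Small Coordinates]\label{lem:flat}
For every $\theta\in(0,1)$, one can choose $\zeta,\gamma$ so that the following holds in the NO case. If $c\in H$ and $\|c\|^2\le|V|$, then at most a fraction $\theta$ of the vertices have $\|c_v\|_\infty\ge\theta$.
\end{lemma}
\begin{proof}
Take $\zeta=\theta^8/1024$, which fixes $t$. Then take $\gamma$ with $\gamma(32t^2/\theta^3)^2\le\theta^2/16$.

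Suppose the claim fails. By Markov's inequality, the set $V'$ of vertices with $\|c_v\|_\infty\ge\theta$ and $\|c_v\|^2\le2/\theta$ has density at least $\theta/2$. It spans at least a fraction $\theta^2/8$ of the edges. For $v\in V'$, the set $S_v=\{i:|c_v(i)|\ge\theta/(4t)\}$ has at most $32t^2/\theta^3$ elements. By property 2 and a union bound over pairs of labels, at least a fraction $\theta^2/16$ of all edges lie within $V'$ and have $\pi_{ev}$ injective on $S_v$ at both endpoints.

On such an edge $e=vv'$, take $i$ with $|c_v(i)|\ge\theta$, and let $h=\pi_{ev}(i)$. The other labels in this fiber lie outside $S_v$, so the common value of \eqref{eq:H} has magnitude at least $3\theta/4$. The fiber at $v'$ has at most one label in $S_{v'}$, and its other labels contribute at most $\theta/4$. It therefore contains a label $i'$ with $|c_{v'}(i')|\ge\theta/2$.

Now label each $v\in V'$ independently and uniformly from $\{i:|c_v(i)|\ge\theta/2\}$, a set with at most $8/\theta^3$ elements. The expected fraction of satisfied edges is at least $(\theta^2/16)(\theta^3/8)^2=\zeta$, a contradiction.
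\end{proof}

Next we need a test input that cancels a low-rank part of $X$ without inflating the remainder. We obtain it by blocking, as in experimental design. A quantitatively stronger trade-off of this kind appears in \cite{HSSZ}.

\begin{lemma}[Balanced Signs]\label{lem:sign}
For every $k$ and $\eta\in(0,1)$ there is a $K$, independent of $m$, with the following property. For any $p_1,\dots,p_m\in\R^k$ and any Euclidean vectors $s_1,\dots,s_m$, some $z\in\{\pm1\}^m$ satisfies
\begin{multline*}
\Big\|\sum_jz_jp_j\Big\|^2+\Big\|\sum_jz_js_j\Big\|^2\\
\le(1+\eta)\sum_j\|s_j\|^2+\eta\sum_j\|p_j\|^2+K\max_j\|p_j\|^2.
\end{multline*}
\end{lemma}
\begin{proof}
Let $P=\max_j\|p_j\|$, and fix an even $r\ge1+1/\eta$. Partition the shell $1/2<\|p\|\le1$ into $J=J(k,\eta)$ cells of diameter at most $\sqrt\eta/4$. Their dilates by $2^{-l}P$, $l\ge0$, cover all non-zero $p_j$. In each dilated cell, form groups of $r$ indices until fewer than $r$ remain.

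Independently give each group a uniformly random sign vector with sum zero, and each remaining index a uniform sign. Cross terms between these independent parts have mean zero. Within a group, $\E z_iz_j=-1/(r-1)$ for $i\ne j$. Hence any vectors $u_j$ with group mean $\bar u$ satisfy
\[
\E\Big\|\sum_jz_ju_j\Big\|^2=\frac r{r-1}\sum_j\|u_j-\bar u\|^2,
\]
with both sums over the group. For $u_j=s_j$ this is at most $(1+\eta)\sum\|s_j\|^2$. For $u_j=p_j$ it is at most $\eta\sum\|p_j\|^2$, because $\|p_j-\bar p\|\le\sqrt\eta\|p_j\|/2$. Each ungrouped vector contributes its squared norm, and the ungrouped $p_j$ total at most $rJP^2\sum_l4^{-l}$. The inequality thus holds in expectation with $K=2rJ$.
\end{proof}

\begin{proposition}[Hidden Rank One]\label{prop:gap}
Fix $k\in\mathbb N$, $L\ge1$ and $\epsilon>0$. Given a list of real vectors $a_i$, rational up to a common factor that is the square root of an integer, it is NP-hard to distinguish
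\begin{itemize}
\item YES: some unit vector $c$ has $|a_i^Tc|=1$ for all $i$;
\item NO: for all $X_1,X_2\succeq0$ with $\rank X_1\le k$ and $\tr(X_1+X_2)\le L$,
\[
\min_i a_i^T(X_1+X_2)a_i\le\tr X_2+\epsilon.
\]
\end{itemize}
\end{proposition}
\begin{proof}
Choose $\eta\in(0,1)$ with $\eta L\le\epsilon/2$, and take $K$ from Lemma~\ref{lem:sign}. Choose $\theta<1/k$ so small that
\begin{equation}\label{eq:theta}
\frac{u+\eta L}{1-k\theta}+K\theta^2L\le u+\epsilon\qquad\forall\ u\in[0,L].
\end{equation}
Apply Fact~\ref{fact:lc} with the parameters of Lemma~\ref{lem:flat}. The orthogonal projector $\Pi$ onto $H$ is rational and computable in polynomial time. Our list is
\[
a_{v,z}=\sqrt{|V|}\;\Pi(e_v\otimes z),\qquad v\in V,\ z\in\{\pm1\}^m.
\]
It has polynomial length because $m$ is a constant.

If $\ell$ satisfies every edge, then $c=|V|^{-1/2}\sum_ve_v\otimes e_{\ell(v)}$ is a unit vector in $H$, and $a_{v,z}^Tc=z_{\ell(v)}=\pm1$.

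In the NO case, write $X_1=C_1^TC_1$ and $X_2=C_2^TC_2$, where $C_1$ has $k$ rows. Let $p_{v,j}$ and $s_{v,j}$ be the columns of $\sqrt{|V|}C_1\Pi$ and $\sqrt{|V|}C_2\Pi$. Then
\[
a_{v,z}^T(X_1+X_2)a_{v,z}=\Big\|\sum_jz_jp_{v,j}\Big\|^2+\Big\|\sum_jz_js_{v,j}\Big\|^2.
\]
The averages over $v$ of $\sum_j\|p_{v,j}\|^2$ and $\sum_j\|s_{v,j}\|^2$ are at most $\tr X_1$ and $\tr X_2$, respectively.

For each non-zero row $b^T$ of $C_1$, apply Lemma~\ref{lem:flat} to $\sqrt{|V|}\,\Pi b/\|b\|$. After discarding at most a fraction $k\theta$ of the vertices, we have $\max_j\|p_{v,j}\|^2\le\theta^2\|C_1\|_{\mathrm F}^2\le\theta^2L$. Apply Lemma~\ref{lem:sign} at each remaining vertex, and average over those vertices. The result is at most the left side of \eqref{eq:theta} with $u=\tr X_2$.
\end{proof}

To reach the full threshold, we reveal a part $\mu_j$ of each eigenvalue $\lambda_j$ and hide the rest.

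\begin{theorem}[Hardness]\label{thm:hard}
Let $\rho$ be admissible and $1\le a<\alpha$. For every fixed $n_y\ge1$, achieving factor $a$ in Prob.~\ref{prob:main} is NP-hard, even for real data.
\end{theorem}
\begin{proof}
Choose profiles $\mu\le\lambda$ with $w(\mu)>a\,w(\lambda)$. By truncating both and appending tiny entries to $\lambda$, we may assume that $\lambda$ is proper, with $d$ non-zero entries. Let $D=\diag(\mu_1,\dots,\mu_d)$ and $L=\kappa^2$. For a small $\epsilon>0$, apply Prop.~\ref{prop:gap} with $k\ge\max(d,L/\epsilon)$ to obtain vectors $a_i\in\R^n$. We may assume they are non-zero, since otherwise the instance is visibly NO.

The input space is $\R^d\oplus(\R^n)^{\oplus d}$. Write $X^{(0)},\dots,X^{(d)}$ for the diagonal blocks of $X$. Using Lemma~\ref{lem:cover}, impose
\begin{align}
u^TX^{(0)}u&\ge u^TDu,\label{eq:open}\\
a_i^TX^{(j)}a_i&\ge\lambda_j-\mu_j\qquad\forall\ i,\ 1\le j\le d,\label{eq:hid}
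\end{align}
where $u$ runs over a fixed rational $\epsilon/(2L)$-net of the unit sphere of $\R^d$. Constraints with zero right side are omitted.

In the YES case, let $c^{(j)}$ be the copy of $c$ in block $j$. The vectors
\[
v_j=\sqrt{\mu_j}\,e_j+\sqrt{\lambda_j-\mu_j}\,c^{(j)},
\]
with $e_j$ in block $0$, are orthogonal and have squared norms $\lambda_j$. The matrix $\sum_jv_jv_j^T$ satisfies \eqref{eq:open} and \eqref{eq:hid}, and its width is $w(\lambda)$.

In the NO case, let $X$ be feasible. If $\tr X>L$, then $W_\rho(X)\ge\kappa\min w\ge w(\mu)$ by \eqref{eq:factor}. Otherwise $\|X^{(0)}-D\|\le L$, so \eqref{eq:open} gives $X^{(0)}\succeq D-\epsilon I$. By interlacing,
\begin{equation}\label{eq:head}
\sigma_j(X)\ge\mu_j-\epsilon,\qquad j\le d.
\end{equation}
Split $X=X_1+X_2$ spectrally, with $X_1$ carrying the $k$ largest eigenvalues. Each diagonal block of $X_1$ has rank at most $k$. So \eqref{eq:hid} and Prop.~\ref{prop:gap} give $\tr X_2^{(j)}\ge\lambda_j-\mu_j-\epsilon$. Summing over $j$,
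\begin{equation}\label{eq:tail}
\sum_{j>k}\sigma_j(X)\ge1-\sum_j\mu_j-d\epsilon.
\end{equation}
Every term on the left is at most $L/k\le\epsilon$.

Now decrease the entries of $\sigma(X)$ to a sequence $\nu$. Put $\nu_j=(\mu_j-\epsilon)_+$ for $j\le d$, and $\nu_j=0$ for $d<j\le k$. Scale the remaining entries so that they sum to $(1-\sum_j\mu_j-d\epsilon)_+$. By \eqref{eq:head} and \eqref{eq:tail}, no entry increases. We have $\|\nu-\mu\|_\infty\le\epsilon$, and the same holds for the decreasing rearrangement $\nu^\downarrow$. The total $S=\sum_j\nu_j$ lies in $[1-2d\epsilon,1]$. By monotonicity and continuity,
\[
W_\rho(X)\ge\sqrt S\,w(\nu^\downarrow/S)\ge w(\mu)-o(1)\qquad(\epsilon\to0),
\]
uniformly over the instance and $X$.

For small $\epsilon$, the minimum widths in the two cases thus differ by a factor greater than $a$. To obtain rational data, move the common factor of the $a_i$ to the right side of \eqref{eq:hid}, and round the outputs in Lemma~\ref{lem:cover} within a factor $1+\epsilon$. By homogeneity this changes the minimum by at most that factor, so the gap persists. Finally, $W_\rho$ can be evaluated to any fixed relative accuracy, as in Theorem~\ref{thm:alg}. An algorithm with factor $a$ would therefore distinguish the two cases.
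\end{proof}

Comparing the definitions of $\alpha$ and $\kappa$ now answers two practical questions.

\begin{corollary}\label{cor:crit}
Let $\rho$ be admissible, and assume $\mathrm P\ne\mathrm{NP}$. Every factor above one is achievable in polynomial time if and only if $w$ is non-decreasing in the entrywise order. The QIP has the best polynomial-time worst-case factor if and only if some maximizer of $w$ lies entrywise below some minimizer. This holds in particular when $w$ is largest at $0$.
\end{corollary}

\begin{remark}[Few Uncertainty Channels]
Take $X_2=0$ and $\epsilon=1/2$ in Prop.~\ref{prop:gap}, and apply Lemma~\ref{lem:cover}. For each fixed $k$, the original width of \cite{TS} under the constraint $\rank C\le k$ is then NP-hard to approximate within any constant. The case $k=1$ is the problem of \cite{LSTZ,KLLSW}.
\end{remark}

\section{Examples: Moments, Volume and Quantiles}\label{sec:examples}

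Let $\rho_p(R)=(\E R^p)^{1/p}$, with $\rho_0(R)=\exp\E\log R$, and let $\gamma_p=\rho_p(|g_1|)$. We take $p>-2$ for complex test inputs and $p>-1$ for real ones, so that $0<\gamma_p<\infty$.

\begin{corollary}[Moments]\label{cor:mom}
The statistic $\rho_p$ is admissible. If $p<2$, then $\alpha=\kappa=1/\gamma_p$. If $p\ge2$, then $\alpha=1$ and $\kappa=\gamma_p$.
\end{corollary}
\begin{proof}
The variable $Z_\lambda$ has mean one and is a convex combination of $1$ and the $\chi_j$. For convex $\phi$, Jensen's inequality gives
\begin{equation}\label{eq:cx}
\phi(1)\le\E\phi(Z_\lambda)\le\E\phi(\chi_1).
\end{equation}
Applied to large positive powers and to the integrable negative powers, this makes the families $Z_\lambda^{p/2}$ and $\log Z_\lambda$ uniformly integrable. Admissibility follows.

For $p<2$, apply \eqref{eq:cx} to $-z^{p/2}$, $-\log z$ or $z^{p/2}$, according to whether $p$ is positive, zero or negative. This gives $\gamma_p=w(1,0,\dots)\le w(\lambda)\le w(0)=1$, so $\alpha=\kappa=1/\gamma_p$.

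For $p\ge2$, \eqref{eq:cx} gives $1\le w\le\gamma_p$, with both values attained. Moreover, $\E Z_\lambda^{p/2}$ is convex in each $\lambda_j$, and by Jensen's inequality it is smallest at $\lambda_j=0$. It is therefore non-decreasing in each entry.
\end{proof}

By the \emph{volume} of an inclusion we mean the volume of the part of its cone lying over $\|x\|\le1$. For real signals we take $x$, $y$ and $\Delta$ real.

\begin{corollary}[Volume]
Minimizing volume is a convex problem for complex signals, and for real signals with $n_y\ge2$. In the complex case, the worst-case ratio of the QIP's volume to the minimum is $n_y!$. For real signals with $n_y=1$, that ratio is $\sqrt{\pi/2}$, and achieving any smaller factor is NP-hard.
\end{corollary}
\begin{proof}
Let $p$ be the real dimension of the output. The cross section at $x$ has volume proportional to $R(x)^p$. In polar coordinates, the total volume is a dimensional constant times $\E(x^*Xx)^{p/2}$, which is convex in $X$ for $p\ge2$. The other claims follow from Theorems~\ref{thm:qip} and~\ref{thm:hard} and Corollary~\ref{cor:mom}. We use $\E|g_1|^{2n_y}=n_y!$ in the complex case and $\E|g_1|=\sqrt{2/\pi}$ in the real case.
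\end{proof}

Quantiles show both kinds of behavior. Theorem~\ref{thm:alg} lets us treat them without any convexity property of the objective.

\begin{corollary}[Quantiles]
With complex test inputs, the $q$-quantile is admissible for $0<q<1$. Put $z_q=-\log(1-q)$. If $q\le1/2$, then $\alpha=\kappa=z_q^{-1/2}$. If $q\ge1-1/(2e)\approx0.816$, then $\alpha=1$ and $\kappa\ge z_q^{1/2}>1$.
\end{corollary}
\begin{proof}
The $\chi_j$ are now exponential, so $Z_\lambda$ is positive and is either constant or has a log-concave density. Its quantiles are unique, and hence continuous in $\lambda$. Also $w(0)=1$ and $w(1,0,\dots)=\sqrt{z_q}$.

If $Z$ has a log-concave density and $\bar F(z)=\Pr(Z>z)$, then $\log\bar F$ is concave and $\E\log\bar F(Z)=-1$. Jensen's inequality gives the standard bound
\begin{equation}\label{eq:grun}
\Pr(Z>\E Z)\ge1/e.
\end{equation}

Let $q\le1/2$ and let $\lambda$ be proper. By \eqref{eq:grun} and concavity, $\Pr(Z_\lambda>z)\ge e^{-z}$ on $[0,1]$, so $w(\lambda)\ge\sqrt{z_q}$. A positive semi-definite quadratic form in centered Gaussians is at most its mean with probability at least $1/2$ \cite{SB}, so $w(\lambda)\le1$. Both bounds extend to $\K$ by continuity, which proves the first claim.

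Now let $q\ge1-1/(2e)$. It suffices to show that the quantile is non-decreasing in one entry $\theta>0$ of a finitely supported profile. Write $Z=Y+\theta(\chi-1)$, with $Y$ independent of the exponential $\chi$. Let $Z^+=Z+\theta\chi'$, where $\chi'$ is a further independent exponential. With $u=1+(z-Y)/\theta$, the densities of $Z$ and $Z^+$ are
\[
f(z)=\tfrac1\theta\E[e^{-u}1_{u>0}],\qquad f_+(z)=\tfrac1\theta\E[ue^{-u}1_{u>0}].
\]
Conditioning on $Y$ gives, in the interior of the support,
\begin{gather}
\partial_\theta\Pr(Z\le z)=f(z)-f_+(z)=\theta f_+'(z),\label{eq:der}\\
\theta f(z)\le\Pr(Z>z)=\Pr(Z^+>z)-\theta f_+(z).\label{eq:tails}
\end{gather}
Let $M$ be a mode of the log-concave density $f_+$. By \eqref{eq:der}, the quantile has non-negative derivative in $\theta$ whenever it is at least $M$. So it remains to prove $\Pr(Z>M)\ge1/(2e)$.

Write $Z^+=b+\sum_l\theta_l\chi_l$ as a constant plus independent scaled exponentials. Weighting an exponential density by its argument gives the density of a sum of two exponentials. Hence
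\[
(M-b)f_+(M)=\sum_l\theta_l\,\E f_+(M-\theta_l\chi)\le f_+(M)\sum_l\theta_l.
\]
Thus $M\le\E Z^+$, and $\Pr(Z^+>M)\ge1/e$ by \eqref{eq:grun}. Finally, $f(M)=f_+(M)$ by \eqref{eq:der}, so \eqref{eq:tails} gives $2\Pr(Z>M)\ge\Pr(Z^+>M)$.
\end{proof}

Table~\ref{tab} collects some values. For $1/2<q<1-1/(2e)$, the threshold is still given by \eqref{eq:intro}, but we have not evaluated it in closed form.

\begin{table}[t]
\centering
\caption{Worst-case factors for complex Gaussian test inputs}\label{tab}
\begin{tabular}{lcc}
\toprule
Statistic of $R(x)$&Threshold $\alpha$&QIP factor $\kappa$\\
\midrule
Geometric mean&$1.335$&$1.335$\\
Median&$1.201$&$1.201$\\
Mean&$1.128$&$1.128$\\
Root mean square&$1$&$1$\\
Fourth moment, $\rho_4$&$1$&$1.189$\\
95\% quantile&$1$&$\ge1.73$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

The width of an inclusion depends on the trace of its radius matrix and on how that trace is divided among eigenvalues. An efficient method can match the trace of the best inclusion while keeping every eigenvalue below the best inclusion's, up to any fixed fraction of the trace. Unless P${}={}$NP, it cannot be relied on to gather that trace into a few directions. These two facts determine the threshold for every admissible statistic.

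They also give the QIP a justification beyond its convexity. For the mean or geometric mean radius, no polynomial-time method has a better constant-factor guarantee unless P${}={}$NP. For high moments, and for high quantiles under complex inputs, a different program does better.

Our lower bounds concern worst-case data with many inputs, and the search tree is far too large for practical use. Data generated by a fixed basis of transfer functions have additional structure, and the thresholds for that case remain open.

\end{document}
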